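# Kernels of Invex-Infine Functions and the Gap Between Two Definitions of Nonsmooth Invexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sach, Lee and Kim weakened the definition of invexity for locally Lipschitz maps $f:\mathbb R^n\to\mathbb R^m$ by letting the kernel depend on the subgradients. We prove that the points at which their definition holds and the older one fails always form a nowhere dense set. For $n,m\ge2$ every nowhere dense $F_{\sigma\delta}$ set occurs. For invexity on the whole space no other set occurs if $\min(n,m)=2$, whereas non-Borel sets occur if $n,m\ge3$. For invex-infine systems with $l$ equalities we show that, outside a nowhere dense set, the kernel can be taken in the convex hull of $2^l$ vectors independent of the subgradients. The number $2^l$ cannot be reduced.

## 1. Introduction

Hanson [5] observed that the Kuhn–Tucker conditions remain sufficient when the vector $x-u$ in the gradient inequality is replaced by a vector $\eta$ common to all the functions of the problem. This vector is called a kernel. For locally Lipschitz functions, the older definition of invexity [8, 9] asks for one $\eta$ that serves all Clarke subgradients. Sach, Lee and Kim [13] allowed $\eta$ to be chosen after the subgradients. Their infine functions, alternative theorems and characterization of proper efficiency all use this order of quantifiers.

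It is shown in [13] that the two definitions agree for a single function, for $C^1$ maps, and whenever certain cones are closed. An example of L. A. Tuan [13, Example 3.5] separates them at one point of the plane. In related work, Martínez-Legaz [7] characterized differentiable functions with a common kernel through their nonnegative combinations. Rinne, Nikulin and Mäkelä [10] studied the locally Lipschitz case and gave a counterexample to a direct extension of the differentiable theory.

We ask how much generality the definition of [13] can add. Call the set of points at which the two definitions disagree the *gap set*. We know of no earlier result on its possible size. Generic differentiability does not settle the question. The subdifferential of a Lipschitz function can be the same disc at every point [1], so the nonclosed cone in Tuan's example can be present everywhere.

We have three aims:

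1. To prove that the gap set of every locally Lipschitz map between Euclidean spaces is nowhere dense (Theorem 3.1).
2. To find the counterpart for $l$ equality constraints. Outside a nowhere dense set the convex hull of $2^l$ fixed vectors suffices, and there are systems that need all of them at every point (Theorem 3.2 and Example 3.1).
3. To show that nowhere density cannot be strengthened. For invexity on the whole space, we determine the closed gap sets for all $n,m\ge2$ and all gap sets when $\min(n,m)=2$. Even for a map that is invex at every point, the gap set can fill all but an arbitrarily small proportion of the space, and it need not be Borel when $n,m\ge3$ (Theorems 4.1–4.3).

Section 2 expresses both definitions in terms of one convex cone. Section 3 treats the first two aims and Section 4 the third.

## 2. Preliminaries

All functions are locally Lipschitz on $\mathbb R^n$. We write $\partial\varphi(u)$ for the Clarke subdifferential and $\varphi^0(u,\eta)=\max_{\xi\in\partial\varphi(u)}\langle\xi,\eta\rangle$. Besides the sum rule and the upper semicontinuity of $\partial\varphi$ and $\varphi^0$, we use three results of Clarke [3].

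*Gradient formula* (Theorem 2.5.1). The set $\partial\varphi(u)$ is the convex hull of the limits of $\nabla\varphi(x_k)$, where $x_k\to u$ through points of differentiability outside any prescribed null set.

*Multiplier rule* (Theorem 6.1.1). If $z$ is a local minimizer of $\varphi_0$ under finitely many constraints $\varphi_j\le0$ and $\psi_k=0$, then
$$0\in\partial\Big(\alpha_0\varphi_0+\sum\alpha_j\varphi_j+\sum\beta_k\psi_k\Big)(z)$$
for some $(\alpha,\beta)\ne0$ with $\alpha\ge0$.

*Chain rule* (Theorem 2.3.9). The set $\partial(\Theta\circ f)(u)$ lies in the closed convex hull of the vectors $\sum\mu_i\xi_i$ with $\mu\in\partial\Theta(f(u))$ and $\xi_i\in\partial f_i(u)$.

Let $S\subset\mathbb R^n$ be closed. Since its boundary is nowhere dense, we consider only points $u\in\operatorname{int}S$. At such points the requirement of [13] that the kernel be tangent to $S$ is void.

**DEFINITION 2.1.** The map $f=(f_1,\dots,f_m)$ is *invex* on $S$ at $u$ if for all $x\in S$ and all $\xi_i\in\partial f_i(u)$ there is $\eta\in\mathbb R^n$ with
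$$f_i(x)-f_i(u)\ge\langle\xi_i,\eta\rangle,\qquad i=1,\dots,m.$$
It is *uniformly invex* on $S$ at $u$ if, for each $x$, one $\eta$ serves all choices of the $\xi_i$. The *gap set* $G(f,S)$ consists of the points of $\operatorname{int}S$ at which $f$ is invex but not uniformly invex. We put $G(f)=G(f,\mathbb R^n)$.

These two notions are Definitions 3.1 and 3.2 of [13], respectively.

For $I\subset\{1,\dots,m\}$ let $f_I=(f_i)_{i\in I}$. Let $\Delta$ be the unit simplex of $\mathbb R^m$, and $\Delta_I$ the set of its points supported in $I$. Put
$$
\begin{aligned}
\Lambda(u)&=\Big\{\lambda\in\Delta: 0\in\sum\lambda_i\partial f_i(u)\Big\},\\
M(u)&=\{\lambda\in\Delta: u\text{ minimizes }\langle\lambda,f\rangle\text{ on }S\},\\
B(u)&=\{\beta\in\mathbb R^m:\text{ some }\eta\text{ satisfies } f_i^0(u,\eta)\le\beta_i\text{ for all }i\}.
\end{aligned}
$$
The maps $\Lambda$ and $M$ have convex values and graphs closed in $\operatorname{int}S\times\Delta$, and $M(u)\subset\Lambda(u)$. The set $B(u)$ is a convex cone containing $\mathbb R^m_+$. By definition, uniform invexity at $u$ means that $f(S)-f(u)\subset B(u)$.

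The following is a reformulation of the criterion in [13, Proposition 3.3].

**PROPOSITION 2.1.** *We have*
$$\operatorname{cl}B(u)=\{\beta:\langle\lambda,\beta\rangle\ge0\ \text{ for all }\lambda\in\Lambda(u)\}.\tag{2.1}$$
*Moreover, the following are equivalent: (a) $f$ is invex on $S$ at $u$; (b) $\Lambda(u)=M(u)$; (c) $f(S)-f(u)\subset\operatorname{cl}B(u)$.*

*Proof.* A vector $\lambda$ is nonnegative on $B(u)$ exactly when $\lambda\ge0$ and $\sum\lambda_if_i^0(u,\eta)\ge0$ for all $\eta$. The last condition says that $0\in\sum\lambda_i\partial f_i(u)$. The bipolar theorem gives (2.1), and hence (b) $\Leftrightarrow$ (c).

By Farkas' lemma, the system $\langle\xi_i,\eta\rangle\le\beta_i$ is solvable exactly when $\langle\lambda,\beta\rangle\ge0$ for every $\lambda\in\Delta$ with $\sum\lambda_i\xi_i=0$. This gives (a) $\Leftrightarrow$ (b). □

Thus $u$ is not a gap point if $B(u)$ is closed. This is the case if $m=1$ or if $f$ is $C^1$ near $u$.

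The next criterion uses a standard recession argument (compare [11, Section 9]). Let $I(u)$ be the union of the supports of the elements of $\Lambda(u)$.

**PROPOSITION 2.2.** *Suppose that every $\eta$ with $f_i^0(u,\eta)\le0$ for all $i\in I(u)$ also satisfies $f_i^0(u,-\eta)\le0$ for all $i\in I(u)$. Then $B(u)$ is closed.*

*Proof.* Write $I=I(u)$. Let $C$ be the convex cone and $E$ the subspace generated by $\bigcup_{i\in I}\partial f_i(u)$; both are $\{0\}$ if $I=\emptyset$. By hypothesis the polar of $C$ is $E^\perp$. So the convex cone $C$ is dense in $E$, and therefore $C=E$.

Let $\beta\in\operatorname{cl}B(u)$, and choose $\eta_k$ with $f_i^0(u,\eta_k)\le\beta_i+1/k$ for all $i$. Projecting $\eta_k$ onto $E$ preserves the inequalities with $i\in I$. The projections are bounded, since otherwise normalization would give a unit vector in $E\cap E^\perp$. A limit point $\eta$ satisfies $f_i^0(u,\eta)\le\beta_i$ for $i\in I$.

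The compact set $\operatorname{co}\bigcup_{j\notin I}\partial f_j(u)$ does not meet $E=-C$, for a common point would give an element of $\Lambda(u)$ outside $\Delta_I$. By separation there is $d\in E^\perp$ with $f_j^0(u,d)<0$ for all $j\notin I$. For large $t$, the vector $\eta+td$ shows that $\beta\in B(u)$. □

**PROPOSITION 2.3.** *Let $f$ be invex on $S$ at $u$. Then $u\in G(f,S)$ if and only if $u\in G(f_I,S)$ for some $I$ with $|I|\le n$.*

*Proof.* Both kinds of invexity pass to subfamilies, so only necessity needs proof. Take $x\in S$ with $\beta=f(x)-f(u)\in\operatorname{cl}B(u)\setminus B(u)$, and choose $\eta_k$ with $f_i^0(u,\eta_k)\le\beta_i+1/k$. This sequence is unbounded. Normalization gives a unit vector $d$ with $f_i^0(u,d)\le0$ for all $i$.

The convex sets $D_i=\{\eta:f_i^0(u,\eta)\le\beta_i\}$ have no common point, and $D_i+\mathbb R_+d\subset D_i$. Hence their projections onto $d^\perp$ have no common point. By Helly's theorem in $d^\perp$, the same holds for some subfamily of at most $n$ of them. The corresponding $f_I$ is not uniformly invex. □

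In particular, the gap set is empty when $\min(n,m)=1$.

## 3. Kernels on a dense open set

We first show that there is no gap near a point whose multipliers persist.

**PROPOSITION 3.1.** *Let $u\in\operatorname{int}S$ and $I=I(u)$. Suppose that*
$$\lim_{v\to u}\operatorname{dist}\big(\lambda,M(v)\cap\Delta_I\big)=0\quad\text{for every }\lambda\in\Lambda(u).\tag{3.1}$$
*Then $u\notin\operatorname{cl}G(f,S)$.*

*Proof.* If $\Lambda(u)=\emptyset$, then $\Lambda(v)=\emptyset$ near $u$ and Proposition 2.2 applies. Otherwise convexity gives $\lambda^*\in\Lambda(u)$ with support $I$. Note that $\Lambda(u)=M(u)$, by (3.1) and the closedness of the graph of $M$. Let $L\subset\mathbb R^I$ be the span of $\Lambda(u)$, and $L^\perp$ its orthogonal complement in $\mathbb R^I$.

*Step 1: the increments of $f_I$ are nearly orthogonal to $L$.* Let $\lambda\in\Lambda(u)$ and $\varepsilon>0$. For $v,w$ near $u$, choose $\lambda'\in M(v)\cap\Delta_I$ and $\lambda''\in M(w)\cap\Delta_I$ within $\varepsilon$ of $\lambda$. Then
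$$\langle\lambda',f_I(w)-f_I(v)\rangle\ge0\ge\langle\lambda'',f_I(w)-f_I(v)\rangle,$$
and so
$$|\langle\lambda,f_I(w)-f_I(v)\rangle|\le\varepsilon\,\|f_I(w)-f_I(v)\|.\tag{3.2}$$
Applying this to $\lambda^*$ and letting $\varepsilon\to0$, we obtain
$$\partial\langle\lambda^*,f\rangle(u)=\{0\}.\tag{3.3}$$
Applying (3.2) with a small $\varepsilon$ to a basis of $L$ chosen in $\Lambda(u)$, we obtain an open neighbourhood $V\subset S$ of $u$ such that
$$v,w\in V,\quad f_I(w)-f_I(v)\in L\quad\Longrightarrow\quad f_I(w)=f_I(v).\tag{3.4}$$

*Step 2: $M(v)\subset\Delta_I$ for all $v$ near $u$.* Suppose instead that $v_k\to u$ in $V$ and $\mu^k\in M(v_k)\setminus\Delta_I$. Consider the problem of minimizing $t$ over $(w,t)\in V\times\mathbb R$ subject to
$$f_j(w)-f_j(v_k)\le t\quad(j\notin I),\qquad f_I(w)-f_I(v_k)\in L.$$
By (3.4), a feasible pair with $t<0$ would give $\langle\mu^k,f(w)\rangle<\langle\mu^k,f(v_k)\rangle$. So $(v_k,0)$ is a solution.

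Write the last constraint as equations, using a basis of $L^\perp$, and apply the multiplier rule. The multiplier of the objective equals the sum of those of the inequalities, so the constraint multipliers are not all zero. We obtain unit vectors $\gamma^k\in\mathbb R^m$ with
$$\gamma^k_I\in L^\perp,\qquad\gamma^k_j\ge0\ \ (j\notin I),\qquad0\in\partial\langle\gamma^k,f\rangle(v_k).$$
By the sum rule and upper semicontinuity, a limit point $\gamma$ has the same properties at $u$.

For large $r$ the vector $\gamma+r\lambda^*$ is nonnegative and nonzero. By (3.3),
$$0\in\partial\langle\gamma+r\lambda^*,f\rangle(u)\subset\sum_i(\gamma_i+r\lambda_i^*)\,\partial f_i(u).$$
Hence a positive multiple of $\gamma+r\lambda^*$ belongs to $\Lambda(u)$. This forces $\gamma_j=0$ for $j\notin I$ and $\gamma_I\in L\cap L^\perp$. Thus $\gamma=0$, a contradiction.

*Step 3: closedness of $B(v)$.* Apply (3.1) to $\lambda^*$ and shrink $V$. We may then assume that Step 2 holds on $V$ and that, for some $\kappa>0$, every $w\in V$ has a multiplier $\lambda(w)\in M(w)\cap\Delta_I$ with $\lambda_i(w)\ge\kappa$ for $i\in I$.

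Let $f$ be invex at $v\in V$. Then $\Lambda(v)=M(v)$, so $I(v)=I$. Suppose that $f_i^0(v,\eta)\le0$ for all $i\in I$. At each point $w\in V$ where $f$ is differentiable we have $\sum_{i\in I}\lambda_i(w)\nabla f_i(w)=0$. Hence
$$\langle\nabla f_i(w),-\eta\rangle\le\frac1\kappa\sum_{j\in I}\max\{\langle\nabla f_j(w),\eta\rangle,0\},\qquad i\in I.$$
The right side tends to $0$ as $w\to v$, so the gradient formula gives $f_i^0(v,-\eta)\le0$. By Proposition 2.2, $v\notin G(f,S)$. □

**THEOREM 3.1.** *For every locally Lipschitz $f:\mathbb R^n\to\mathbb R^m$ and every closed $S\subset\mathbb R^n$, the set $G(f,S)$ is nowhere dense.*

*Proof.* Suppose that $G(f,S)$ is dense in a nonempty open set $O\subset\operatorname{int}S$. We use Fort's generic continuity argument [4]. The functions
$$v\mapsto\min\{2,\operatorname{dist}(\lambda,\Lambda(v)\cap\Delta_I)\},\qquad\lambda\in\Delta,\quad I\subset\{1,\dots,m\},\tag{3.5}$$
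are lower semicontinuous, so each is continuous at the points of a residual set. They are also $1$-Lipschitz in $\lambda$. Using a countable dense set of $\lambda$, we find $u\in O$ at which all of them are continuous.

Let $I=I(u)$, $\lambda\in\Lambda(u)$ and $0<\varepsilon<1$. On some open neighbourhood $V\subset O$ of $u$ we have $\operatorname{dist}(\lambda,\Lambda(v)\cap\Delta_I)\le\varepsilon$. At gap points $\Lambda(v)=M(v)$. These points are dense in $V$ and $M$ has closed graph, so
$$\operatorname{dist}(\lambda,M(v)\cap\Delta_I)\le\varepsilon\quad\text{for all }v\in V.$$
Thus (3.1) holds, and Proposition 3.1 contradicts $u\in\operatorname{cl}G(f,S)$. □

We turn to equality constraints. Let $g=(g_1,\dots,g_p)$ and $h=(h_1,\dots,h_l)$. Following [13], $(g;h)$ is *invex-infine* on $S$ at $u$ if for all $x\in S$, $\xi_j\in\partial g_j(u)$ and $\zeta_k\in\partial h_k(u)$ there is $\eta$ with
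$$g_j(x)-g_j(u)\ge\langle\xi_j,\eta\rangle,\qquad h_k(x)-h_k(u)=\langle\zeta_k,\eta\rangle\qquad\text{for all }j,k.\tag{3.6}$$
The passage through sign vectors in the next proof is the one used by Rohn [12] for interval linear equations.

**THEOREM 3.2.** *For all locally Lipschitz $g,h$ and closed $S\subset\mathbb R^n$ there is a dense open subset $O$ of $\operatorname{int}S$ with the following property. If $(g;h)$ is invex-infine on $S$ at $u\in O$, then for each $x\in S$ there are $2^l$ vectors whose convex hull contains a solution of (3.6) for every choice of the subgradients.*

*Proof.* For $s\in\{-1,1\}^l$ put $f^s=(g,s_1h_1,\dots,s_lh_l)$. By Theorem 3.1, the set
$$O=\operatorname{int}S\setminus\bigcup_s\operatorname{cl}G(f^s,S)$$
is open and dense in $\operatorname{int}S$. If $(g;h)$ is invex-infine at $u\in O$, then each $f^s$ is invex at $u$, and hence uniformly invex. Fix $x$, and let $\eta_s$ be a kernel for $f^s$ that serves all subgradients.

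Given the $\zeta_k$, define $a^s\in\mathbb R^l$ by $a_k^s=\langle\zeta_k,\eta_s\rangle-h_k(x)+h_k(u)$. Then $s_ka_k^s\le0$. For any $y\in\mathbb R^l$, a choice of $s$ with $s_ky_k\ge0$ for all $k$ gives $\langle y,a^s\rangle\le0$. So $0$ cannot be strictly separated from the $a^s$, and it is a convex combination of them. The same combination of the $\eta_s$ solves (3.6). □

For $l=0$ this is Theorem 3.1. The next example shows that the number $2^l$ is optimal. Its sign pattern is a standard L-matrix [2].

We use the classical functions $\gamma:\mathbb R\to\mathbb R$ with $\partial\gamma\equiv[a,b]$. They are obtained by integrating a function with values $a$ and $b$ that takes each value on a set of positive measure in every interval.

**EXAMPLE 3.1.** Let $l\ge1$ and $n=2^l$. Index the coordinates by $s\in\{-1,1\}^l$, and put $s_0=1$. Take $\gamma$ with $\partial\gamma\equiv[1,2l+1]$, and set
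$$g(x)=\sum_s\gamma(x_s),\qquad h_k(x)=\sum_ss_k\gamma(x_s).$$
By the gradient formula, at every point the choices of subgradients are exactly the matrices
$$(s_ka_{ks}),\qquad 0\le k\le l,\quad a_{ks}\in[1,2l+1],$$
where row $0$ belongs to $g$. The rows of such a matrix are linearly independent. Indeed, let $r\ne0$ with $r_0\ge0$, and choose $s$ with $r_ks_k\ge0$ for all $k$. Then $\sum_kr_ks_ka_{ks}>0$. Hence $(g;h)$ is invex-infine on $\mathbb R^n$ at every point.

Fix any $u$, and define $x$ by $\gamma(x_s)=\gamma(u_s)-1$. Then $g(x)-g(u)=-n$ and $h(x)=h(u)$. We claim that *any set containing a solution of (3.6) for each choice of subgradients spans $\mathbb R^n$.*

Suppose that such a set is orthogonal to $w\neq0$. Scale $w$ so that $w_\tau=\max_s|w_s|=l+1$ for some $\tau$. We can choose the $a_{ks}$ so that
$$\sum_{k=0}^l\tau_ks_ka_{ks}=w_s\quad\text{for every }s.$$
For $s=\tau$, take all $a_{ks}=1$. For $s\ne\tau$ both signs occur in the sum, so its range contains $[-l-1,l+1]$. For these subgradients every solution of (3.6) satisfies $\langle w,\eta\rangle\le-n$, a contradiction.

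Thus at no point do fewer than $2^l$ vectors suffice, even if arbitrary linear combinations are allowed.

**REMARK 3.1.** Theorem 3.1 fails in Hilbert space. Take $\partial\gamma\equiv[0,1]$ and define
$$g(x)=\sum_{j\ge1}\big(2^{-j}x_j+4^{-j}\gamma(x_j)\big),\qquad x\in\ell^2.$$
The Lipschitz constants of the tails tend to $0$, so $\partial g(u)=\prod_j[2^{-j},2^{-j}+4^{-j}]$ for every $u$. Two distinct elements of this set are linearly independent, because the ratios of their coordinates tend to $1$. Hence $(g,-g)$ is invex everywhere. A uniform kernel would be constant as a functional on $\partial g(u)$, and therefore zero. Since $g$ is not constant, every point is a gap point.

**REMARK 3.2.** In Theorem 3.1, invexity cannot be weakened to invexity of all nonnegative combinations, the property studied in [7, 10]. If $\partial\gamma\equiv[1,2]$, every nonnegative combination of $\gamma$ and $-\gamma$ is invex everywhere. Yet $(\gamma,-\gamma)$ is invex nowhere, since $(3/5,2/5)\in\Lambda(u)\setminus M(u)$.

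## 4. Functions with a prescribed gap set

In this section $S=\mathbb R^n$ and $n\ge2$. Let $d\in\{n-1,n\}$, and let $\pi:\mathbb R^n\to\mathbb R^d$ be the projection onto the first $d$ coordinates. Our examples are built from steps of very small height and prescribed slope.

**LEMMA 4.1.** *Let $P\subset\mathbb R^d$ be closed and nonempty. Let $z_i\in\mathbb R^n$ be such that the points $\pi z_i$ are distinct, lie outside $P$, and satisfy $\operatorname{dist}(\pi z_i,P)\to0$. Let $(\zeta_i)$ be a bounded sequence in $\mathbb R^n$ with positive last coordinates. Then there are disjoint closed balls $D_i\subset\mathbb R^d\setminus P$, centred at $\pi z_i$ and as small as we please, and a Lipschitz function $\varphi\ge0$ on $\mathbb R^n$ such that:*

*(a) $\varphi$ vanishes outside $\bigcup_i\pi^{-1}(\operatorname{int}D_i)$ and is $C^\infty$ outside $\pi^{-1}(P)$;*

*(b) $\|\nabla\varphi(z_i)-\zeta_i\|\le1/i$;*

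*(c) if $\pi x\in D_i$, then $\nabla\varphi(x)$ is within $1/i$ of the segment $[0,\zeta_i]$, and $\|\nabla\varphi(x)\|\le1/i$ if in addition $\|x-z_i\|>1/i$;*

*(d) if $d=n-1$, then $\partial\varphi/\partial x_n>0$ wherever $\varphi>0$.*

*Proof.* The points $\pi z_i$ accumulate only in $P$. So we can choose disjoint balls $D_i$ that miss $P$ and have radii at most $1/(2i)$. They form a locally finite family outside $P$.

If $d=n$, the set $\{x:\pi x\in D_i,\ \|x-z_i\|>1/i\}$ is empty. If $d=n-1$, the last coordinate of $x-z_i$ has modulus at least $1/(2i)$ on this set. In that case we shrink $D_i$ until $|\langle\zeta_i,x-z_i\rangle|$ has a positive lower bound there.

Let $\chi_i:\mathbb R^d\to[0,1]$ be smooth, supported in $D_i$, and equal to $1$ at $\pi z_i$. With $\theta(t)=2+\arctan t$, put
$$\varphi_i(x)=\varepsilon_i\,\chi_i(\pi x)\,\theta\big(\langle\zeta_i,x-z_i\rangle/\varepsilon_i\big).$$
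As $\varepsilon_i\to0$ we have, uniformly in $x$,
$$\nabla\varphi_i(x)=\chi_i(\pi x)\,\theta'\big(\langle\zeta_i,x-z_i\rangle/\varepsilon_i\big)\,\zeta_i+O(\varepsilon_i).$$
Since $0<\theta'\le\theta'(0)=1$ and $\theta'(\pm\infty)=0$, a small $\varepsilon_i$ gives (b) and (c) for $\varphi_i$. If $d=n-1$, then $\chi_i\circ\pi$ does not depend on $x_n$, which gives (d).

The $\varphi_i$ are nonnegative, have disjoint supports and share a Lipschitz constant. So $\varphi=\sum_i\varphi_i=\sup_i\varphi_i$ has all the required properties. □

**THEOREM 4.1.** *Let $n,m\ge2$, and let $A\subset\mathbb R^n$ be a nowhere dense $F_{\sigma\delta}$ set. Then $A=G(f)$ for some Lipschitz map $f:\mathbb R^n\to\mathbb R^m$. If the projection of $A$ onto the first $n-1$ coordinates is nowhere dense, then $f$ can be chosen invex at every point.*

*Proof.* Zero components affect neither definition, so let $m=2$. We may assume that $A\ne\emptyset$. Take $d=n$ for the first assertion and $d=n-1$ for the second. In both cases $P=\operatorname{cl}\pi(A)$ is nowhere dense in $\mathbb R^d$.

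Write $A=\bigcap_{k\ge1}A_k$, where the $A_k$ decrease and $A_k=\bigcup_{j\ge1}F_{kj}$ with closed sets $F_{kj}\subset\operatorname{cl}A$. Put
$$\xi_{kj}=2^{-k-j}\,(e_n/k-e_1).$$
Choose a countable dense subset of each nonempty $F_{kj}$. List the triples $(k,j,y)$, with $y$ in that subset, as a sequence $(k_i,j_i,y_i)$ in which each triple occurs infinitely often. Since $P$ is nowhere dense, we can choose $z_i$ within $1/i$ of $y_i$ so that the $\pi z_i$ are distinct and outside $P$. Apply Lemma 4.1 with $\zeta_i=\xi_{k_ij_i}$, and set
$$f(x)=(x_1,\varphi(x)).$$
There are no gap points outside $\pi^{-1}(P)$, where $f$ is smooth.

Let $\pi u\in P$. We claim that
$$\partial\varphi(u)=\operatorname{co}\big(\{0\}\cup\{\xi_{kj}:u\in F_{kj}\}\big).\tag{4.1}$$
The inclusion $\supset$ follows from (b) and the fact that $u$ minimizes $\varphi$. For the converse, consider a nonzero limit of gradients at points tending to $u$. A gradient at a zero of $\varphi$ vanishes. So these points eventually lie in sets $\pi^{-1}(D_i)$, with $i\to\infty$. By (c), along these indices $z_i\to u$ and $\zeta_i$ stays away from $0$. After passing to a subsequence, $(k_i,j_i)$ is therefore a constant pair $(k,j)$. Then $u\in F_{kj}$, and the limit lies in $[0,\xi_{kj}]$. The gradient formula now gives (4.1).

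Every nonzero element of (4.1) has positive last coordinate. Hence $\Lambda(u)=\{(0,1)\}=M(u)$, so $f$ is invex at $u$ and $\operatorname{cl}B(u)=\{\beta:\beta_2\ge0\}$. The convex cone $B(u)$ contains the open upper half-plane and $\mathbb R_+^2$. It can therefore miss only the open ray through $(-1,0)$.

This ray meets $f(\mathbb R^n)-f(u)$. Indeed, the half-space $\{x_1<u_1\}$ of $\mathbb R^d$ is connected and unbounded, so the disjoint open balls $\operatorname{int}D_i$ do not cover it. It follows that $u\in G(f)$ exactly when $(-1,0)\notin B(u)$.

By (4.1), $(-1,0)\in B(u)$ means that some $\eta$ satisfies
$$\eta_1\le-1,\qquad\eta_n\le k\eta_1\quad\text{for all }k\text{ with }u\in A_k.$$
This is possible exactly when $u$ lies in only finitely many $A_k$, that is, when $u\notin A$. Thus $G(f)=A$.

Finally, let $d=n-1$ and $\pi u\notin P$. If $\varphi(u)>0$, then (d) gives $\Lambda(u)=\emptyset$. If $\varphi(u)=0$, then $\nabla\varphi(u)=0$ and $\Lambda(u)=\{(0,1)\}=M(u)$. So $f$ is invex everywhere. □

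**COROLLARY 4.1.** *Let $n,m\ge2$. A closed set is the gap set of a locally Lipschitz map $\mathbb R^n\to\mathbb R^m$ if and only if it is nowhere dense. For each $\varepsilon>0$ there is such a map, invex at every point, whose gap set has measure greater than $1-\varepsilon$ in every translate of $[0,1]^n$.*

*Proof.* Combine Theorems 3.1 and 4.1. For the second statement take $A=C\times\mathbb R^{n-1}$, where $C\subset\mathbb R$ is closed and nowhere dense and its complement has measure less than $\varepsilon$. □

When $\min(n,m)=2$, Theorem 4.1 produces all gap sets.

**THEOREM 4.2.** *The gap set $G(f)$ of a locally Lipschitz map $f:\mathbb R^n\to\mathbb R^m$ is analytic. If $\min(n,m)=2$, the sets $G(f)$ are exactly the nowhere dense $F_{\sigma\delta}$ subsets of $\mathbb R^n$.*

*Proof.* Write $\beta=f(x)-f(u)$, and let $\operatorname{pr}$ denote projection onto the variable $u$. Let $W$ be the set of points at which $f$ is invex. Its complement is the projection of the $\sigma$-compact set $\{(u,x,\lambda):\lambda\in\Lambda(u),\ \langle\lambda,\beta\rangle<0\}$. Hence $W$ is a $G_\delta$ set.

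For $k\ge1$, let $N_k$ be the set of pairs $(u,x)$ for which
$$\min_{\|\eta\|\le1}\ \max_i\big(f_i^0(u,k\|\beta\|\eta)-\beta_i\big)>0.$$
The left side is upper semicontinuous, so $N_k$ is $\sigma$-compact. Membership in $N_k$ says that there is no uniform kernel of norm at most $k\|\beta\|$. Therefore $G(f)=W\cap\operatorname{pr}\bigcap_kN_k$, which is analytic.

Let $m=2$, and let $T$ be the closed set of pairs $(u,x)$ such that $\langle\lambda,\beta\rangle=0$ for some $\lambda\in\Lambda(u)$. We claim that
$$G(f)=W\cap\bigcap_k\operatorname{pr}(N_k\cap T).\tag{4.2}$$
By (2.1) and the compactness of $\Lambda(u)$, for $u\in W$ the condition $(u,x)\in T$ says that $\beta$ lies on the boundary of $\operatorname{cl}B(u)$. This boundary contains $\operatorname{cl}B(u)\setminus B(u)$, which proves $\subset$.

Conversely, let $u\in W$ and $(u,x_k)\in N_k\cap T$ for every $k$. The vectors $f(x_k)-f(u)$ are nonzero, and the boundary consists of two rays. So infinitely many of these vectors lie on one ray. By homogeneity, no nonzero point of that ray belongs to $B(u)$. This proves (4.2), and so $G(f)$ is $F_{\sigma\delta}$.

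For $n=2$ the same conclusion follows from Proposition 2.3, since finite unions of $F_{\sigma\delta}$ sets are $F_{\sigma\delta}$. Theorems 3.1 and 4.1 complete the proof. □

With three variables and three functions, the gap set need no longer be Borel.

**THEOREM 4.3.** *For every analytic set $A\subset\mathbb R$ there is a Lipschitz map $f:\mathbb R^3\to\mathbb R^3$, invex at every point, with $G(f)=\{(0,0)\}\times A$. Consequently, a locally Lipschitz map $\mathbb R^n\to\mathbb R^m$ with a non-Borel gap set $G(f)$ exists if and only if $n,m\ge3$.*

*Proof.* We may assume that $A\ne\emptyset$. By the Suslin representation of analytic sets [6, Section 25.C],
$$A=\bigcup_{\alpha\in\mathbb N^{\mathbb N}}\ \bigcap_{k\ge1}F_{\alpha|k}.$$
Here the closed sets $F_\sigma$ are indexed by nonempty finite sequences of positive integers, and $F_\sigma\subset F_\tau$ whenever $\sigma$ extends $\tau$.

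Choose nondegenerate closed arcs $\Gamma_\sigma$ in the open quarter $\{w_1<0,\ w_2<0\}$ of the unit circle, with midpoints $\omega_\sigma$ and half-lengths $a_\sigma$, such that:

- arcs indexed by distinct sequences of the same length are disjoint;
- if $\sigma$ properly extends $\tau$, then $\Gamma_\sigma$ lies in the middle half of $\Gamma_\tau$;
- for each $\varepsilon>0$, only finitely many $a_\sigma$ exceed $\varepsilon$.

On the unit circle, the function $q_\sigma(w)=\langle\omega_\sigma,w\rangle/\cos a_\sigma-1$ is negative outside $\Gamma_\sigma$. On the middle half of $\Gamma_\sigma$ it is at least $c_\sigma=\cos(a_\sigma/2)/\cos a_\sigma-1>0$. Writing $|\sigma|$ for the length of $\sigma$, put
$$\xi_\sigma=\Big(\frac{\omega_\sigma}{\cos a_\sigma},\ \frac{c_\sigma}{|\sigma|}\Big)\in\mathbb R^3.$$

As before, list the pairs $(\sigma,y)$, with $y$ in a countable dense subset of $F_\sigma$, as a sequence $(\sigma_i,y_i)$ in which each pair occurs infinitely often. Apply Lemma 4.1 with $d=2$, $P=\{0\}$ and
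$$z_i=(2^{-i}\omega_{\sigma_i},\,y_i),\qquad\zeta_i=\xi_{\sigma_i}-(\omega_{\sigma_i},0).$$
Let $\rho(x)=\|\pi x\|$. Take the $D_i$ inside the open unit disc, and so small that $\|\nabla\rho-(\omega_{\sigma_i},0)\|\le1/i$ on $\pi^{-1}(D_i)$. Set
$$f(x)=\big(x_1,\ x_2,\ \rho(x)+\varphi(x)\big).$$

*Points off the third axis.* Near such a point $u$ the map $f$ is smooth, so $u\notin G(f)$. If $\varphi(u)>0$, then $\Lambda(u)=\emptyset$ by (d). If $\varphi(u)=0$ and $\lambda\in\Lambda(u)$, then $u$ is a stationary point of the convex function $\lambda_1x_1+\lambda_2x_2+\lambda_3\rho$. It minimizes both this function and $\varphi$, so $\lambda\in M(u)$. In either case $f$ is invex at $u$.

*Invexity on the axis.* Let $u=(0,0,y)$, and let $K$ be the closed unit disc in $\mathbb R^2\times\{0\}$. Then
$$\partial f_3(u)=\operatorname{co}\big(K\cup\{\xi_\sigma:y\in F_\sigma\}\big).\tag{4.3}$$
Indeed, $K\subset\partial f_3(u)$ because $f_3\ge\rho$ and $f_3(u)=0$, and (b) supplies the vectors $\xi_\sigma$. For the converse, argue as for (4.1), noting that $\xi_\sigma-(\omega_\sigma,0)\to0$ as $\sigma$ leaves every finite set. Every limit of gradients taken off the axis lies either in $K$ or in a segment $[(\omega_\sigma,0),\xi_\sigma]$ with $y\in F_\sigma$.

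The elements of (4.3) with zero last coordinate form $K$. So $\lambda\in\Lambda(u)$ implies $\|(\lambda_1,\lambda_2)\|\le\lambda_3$, and then $\langle\lambda,f\rangle\ge0=\langle\lambda,f(u)\rangle$. Hence $f$ is invex at $u$.

*The gap on the axis.* For a unit vector $w\in\mathbb R^2$, formula (4.3) shows that $f_3^0(u,(w,t))\le1$ exactly when
$$q_\sigma(w)+t\,c_\sigma/|\sigma|\le0\quad\text{for all }\sigma\text{ with }y\in F_\sigma.\tag{4.4}$$

Suppose that $y\notin A$. For each $w$, the sequences $\sigma$ with $w\in\Gamma_\sigma$ and $y\in F_\sigma$ form a chain. This chain is finite, since an infinite one would put $y$ in $A$. So (4.4) holds for all sufficiently negative $t$. Given $x$, put $b=(\min\{x_1,0\},\min\{x_2,0\})$. If $b=0$, then $\eta=0$ is a uniform kernel. Otherwise take $w=b/\|b\|$ and $\eta=\|b\|(w,t)$, with $t$ satisfying (4.4). Then $\eta_1\le x_1$, $\eta_2\le x_2$ and $f_3^0(u,\eta)\le\|b\|\le f_3(x)$. Thus $u\notin G(f)$.

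Suppose that $y\in\bigcap_kF_{\alpha|k}$ for some $\alpha$. Take $w\in\bigcap_k\Gamma_{\alpha|k}$ and $x=(w,0)$, so that $f(x)-f(u)=(w,1)$. A uniform kernel would satisfy $\eta_1\le w_1<0$, $\eta_2\le w_2<0$ and $\|\pi\eta\|\le1$. This forces $\eta=(w,t)$ for some $t$. But (4.4) with $\sigma=\alpha|k$ gives $t\le-k$ for every $k$, which is impossible. Thus $u\in G(f)$.

For the last statement of the theorem, take a non-Borel analytic set $A$, and add unused variables and zero components. The converse follows from Theorem 4.2 and the observation after Proposition 2.3. □

Finally, we show that some additional hypothesis is needed in the second assertion of Theorem 4.1, however many components are allowed.

**PROPOSITION 4.1.** *Let $F\subset\mathbb R^2$ be the Sierpiński carpet, and let $f:\mathbb R^2\to\mathbb R^m$ be invex at every point. Then $G(f)\cap F$ is nowhere dense in $F$.*

*Proof.* The complement of $F$ has countably many components, and the boundary of each is nowhere dense in $F$. Consider the points $u\in F$ that lie on none of these boundaries and at which the restrictions to $F$ of all the functions (3.5) are continuous. By Baire's theorem they are dense in $F$. By Proposition 3.1, it suffices to verify (3.1) at such a point.

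Let $\lambda\in\Lambda(u)$, $0<\varepsilon<1$, and $Q=\{\mu\in\Delta_{I(u)}:\|\mu-\lambda\|\le\varepsilon\}$. Put
$$\Theta(y)=\min_{\mu\in Q}\Big(\langle\mu,y\rangle-\inf_x\langle\mu,f(x)\rangle\Big),\qquad\psi=\Theta\circ f.$$
The expression being minimized is convex and lower semicontinuous in $\mu$, and it is finite at $\lambda$. Hence $\Theta$ is finite and concave, and $\partial\Theta(y)$ is the set of minimizers [11, Theorem 23.5]. Moreover $\psi\ge0$, and $\psi(v)=0$ exactly when $Q$ meets $M(v)$. By the choice of $u$, the function $\psi$ vanishes on $F$ near $u$.

Every point outside $F$ that is close enough to $u$ lies in a small removed square $U$ on whose boundary $\psi=0$. Suppose that $\psi$ has a positive maximum over $\operatorname{cl}U$, attained at $w\in U$. Then $0\in\partial\psi(w)$. The set
$$\Big\{\sum\mu_i\xi_i:\mu\in\partial\Theta(f(w)),\ \xi_i\in\partial f_i(w)\Big\}$$
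is compact, and it is convex because the $\mu_i$ are nonnegative. The chain rule therefore gives a minimizer $\mu$ that lies in $\Lambda(w)=M(w)$. Then $\psi(w)=0$, a contradiction.

So $\psi$ vanishes on a neighbourhood of $u$, which proves (3.1). □

**REMARK 4.1.** Two classifications remain open. We have not determined which non-$F_{\sigma\delta}$ sets are gap sets when $n,m\ge3$, nor exactly which closed sets are gap sets of maps that are invex at every point.
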